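\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\NP}{\mathbb{NP}}
\newcommand{\Prob}{P|\textit{pmtn},r_j|\sum C_j}
\newcommand{\ThreePartition}{\textsc{3-Partition}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Strong $\NP$-Hardness of Preemptive\\
Mean Flow-Time Scheduling for Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellenguez-Morineau, Chrobak, D\"urr and Prot proved that $\Prob$, the problem of
minimizing mean flow time on identical machines with preemption and release times,
is strongly $\NP$-hard when the number of machines is part of the input.
We give a simpler proof. It uses a new reduction from {\ThreePartition}, whose
correctness follows from counting weighted waiting time in two ways.
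The count applies to arbitrary preemptive schedules, so no integrality theorem
or exchange argument is needed.
\end{abstract}


\section{Introduction}
\label{sec: introduction}

\citet{BCDP15} studied the following problem. An instance consists of a number $m$
of identical machines and a set of jobs, job $j$ having an integer release time
$r_j$ and a positive integer processing time $p_j$. A schedule executes each job $j$
in finitely many intervals of the form $[a,b)$, with $a\ge r_j$, whose lengths add
up to $p_j$. Different intervals may use different machines, and their endpoints may
be any real numbers. At any moment, a machine executes at most one job and a job
occupies at most one machine. The objective is to minimize $\sum C_j$, where $C_j$ is
the time at which $j$ completes. The standard name of this problem is $\Prob$.

For one machine the problem has a polynomial-time algorithm \citep{B74}, and for two
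machines it is $\NP$-hard \citep{DLY90}. Strong $\NP$-hardness, with $m$ part of the
input, was claimed by \citet{BBCDKS07}. \citet{BCDP15} refuted that reduction and
established the result with another one, whose outline they credit to \citet{BK04}.
Hardness of approximating flow time is treated by \citet{GK07}; this note concerns
exact optimization only.

We prove strong $\NP$-hardness again, by a different reduction with a much shorter
analysis. Section~\ref{sec: old proof} explains what we take from the earlier proof
and what we change. Section~\ref{sec: new proof} contains the new proof. The only
result it quotes is the strong $\NP$-hardness of {\ThreePartition}.


\section{Comparison with the Proof in \citet{BCDP15}}
\label{sec: old proof}

In {\ThreePartition} we are given positive integers $x_1,\dots,x_{3n}$ and $y$, with
$\sum_i x_i=ny$ and $y/4<x_i<y/2$ for all $i$. Call a three-element set
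$\{a,b,c\}\subseteq\{1,\dots,3n\}$ a \emph{triple} if $x_a+x_b+x_c=y$. The question is
whether $\{1,\dots,3n\}$ can be partitioned into triples. This is $\NP$-hard even
when the numbers are written in unary \citep{GJ79}.

The reduction of \citet{BCDP15} has one time block for each number $x_i$. In this
block, unit S-jobs form a staircase, and the step on which an X-job runs indicates
the set that receives $x_i$. Long F-jobs of graded lengths fill the remaining space,
and a final ``cork'' of C-jobs acts as a deadline. The hard part is to show that every
good schedule looks roughly like this. The authors pass to an integral,
lexicographically extremal schedule, recover the staircases by two exchange arguments,
and bound their deviation from the intended shape, using two scaling parameters to
absorb the errors. This takes eight lemmas.

We borrow from that proof the blocks, the four job types with their names, and the
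use of delays in place of completion times. However, we create one block for each
\emph{triple}, in the manner of reductions from three-dimensional matching
(for example, that of \citealp{LST90}). A block then only has to record whether its
triple is used, and seven time slots suffice for this. The structural analysis is
replaced by a charging argument in the familiar style of complementary slackness:
an upper bound and a lower bound coincide, and the conditions for equality give the
partition.


\section{A Simpler Proof of $\NP$-Hardness}
\label{sec: new proof}

Consider an instance of {\ThreePartition}, and let $q\le\binom{3n}{3}$ be the number
of its triples. We may assume that $q\ge n$, as otherwise there is no solution.

Divide the interval $[0,7q)$ into $q$ \emph{blocks} of seven unit \emph{slots}, one
block for each triple. In the block of $\{a,b,c\}$, the first three slots get the
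\emph{labels} $x_a,x_b,x_c$, and the other four are unlabelled. Thus each label is
smaller than $y$, and the labels of each block add up to $y$. For $k=1,\dots,y-1$, let
\begin{align*}
h_k &= \text{the number of slots with a label greater than } k,\\
w_k &= h_k+|\{i : x_i=k\}|.
\end{align*}
Let $T=10q+3n$. The scheduling instance has $m=y$ machines and the following jobs.
\begin{description}
\item[\normalfont S-\emph{jobs}:] These have length $1$. At the start of each slot with
label $\ell$ we release $\ell$ of them. One more is released at the start of the fourth
slot of each block.
\item[\normalfont X-\emph{jobs}:] One job of length $3$ is released at the start of
each block.
\item[\normalfont F-\emph{jobs}:] For $k=1,\dots,y-1$, a job $F_k$ of length $T-w_k$ is
released at time $0$. This length is at least $7q$, because $w_k\le 3q+3n$.
\item[\normalfont C-\emph{jobs}:] At time $T$ we release $y$ jobs of length $T$.
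\end{description}
There are $O(qy)$ jobs, and no release time or length exceeds $T$. So the construction
takes polynomial time when both instances are written in unary. (If release times are
required to be positive, add $1$ to all of them.)

A job $j$ \emph{waits} at a time $t\in[r_j,C_j)$ if it is not executed at $t$. Its
total waiting time is its \emph{delay} $D_j=C_j-r_j-p_j$. The objectives $\sum D_j$
and $\sum C_j$ differ by a constant that does not depend on the schedule.

\begin{theorem}\label{thm: main}
The jobs above have a schedule with $\sum D_j\le qy+q-n$ if and only if
$\{1,\dots,3n\}$ can be partitioned into triples.
\end{theorem}

We begin by turning a partition into a schedule.

\medskip\noindent
$(\Leftarrow)$ Call a block \emph{chosen} if its triple belongs to the partition.
Exactly $|\{i:x_i=k\}|$ slots of the chosen blocks have label $k$.

On machine $y$, run each X-job in the first three slots of its block if the block is
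chosen, and in the last three slots otherwise. In the fourth slot, run the S-job
released there. On machine $k<y$, run $F_k$ throughout $[0,T)$, except in the slots
with a label greater than $k$ and in the slots of chosen blocks with label $k$.
These are $w_k$ slots, so $F_k$ gets its full processing time.

In a slot with label $\ell$, exactly $\ell$ of the jobs placed so far wait:
$F_1,\dots,F_{\ell-1}$, together with $F_\ell$ if the block is chosen and the X-job if
it is not. Run the $\ell$ S-jobs of this slot on the machines they leave free
(see Figure~\ref{fig: blocks}). Finally, run the C-jobs in $[T,2T)$.

The waiting time in labelled slots adds up to $qy$. The only other waiting is that of
the $q-n$ postponed X-jobs in the fourth slots of their blocks. Hence the total delay
is $qy+q-n$.

\begin{figure}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{r|ccc|c|ccc|}
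label        & 2 & 2 & 3 &   &   &   &   \\ \hline
machine 1    & S & S & S & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
2            & S & S & S & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
3            & $\cdot$ & $\cdot$ & S & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
4, 5, 6      & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
7            & X & X & X & S & \phantom{X} & \phantom{X} & \phantom{X} \\ \hline
\end{tabular}
\qquad
\begin{tabular}{r|ccc|c|ccc|}
label        & 2 & 2 & 3 &   &   &   &   \\ \hline
machine 1    & S & S & S & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
2            & $\cdot$ & $\cdot$ & S & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
3            & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
4, 5, 6      & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ & $\cdot$ \\
7            & S & S & S & S & X & X & X \\ \hline
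\end{tabular}
\caption{A block for $y=7$, chosen (left) and not chosen (right). A dot on machine $k$
stands for $F_k$, and a blank for idle time.}
\label{fig: blocks}
\end{figure}

\medskip\noindent
$(\Rightarrow)$ Now take any schedule with $\sum D_j\le qy+q-n$.
The \emph{window} of a job $j$ is the interval $[r_j,r_j+p_j)$, and $j$ is
\emph{overdue} during $[r_j+p_j,C_j)$. Call a time \emph{critical} if it lies in the
first four slots of a block or in $[T,2T)$. By construction, a time in a slot with
label $\ell$ lies in $y+\ell$ windows: those of the $y-1$ F-jobs, one X-job and $\ell$
S-jobs. Every other critical time lies in $y$ windows.
Let $z_j$ be the amount of critical time during which $j$ is overdue.

\begin{lemma}\label{lem: overdue}
We have $\sum_j z_j\le q-n$.
\end{lemma}

\begin{proof}
Let $t$ be a critical time, and let $\ell$ be the label at $t$, or $0$ if there is none.
The $y+\ell$ jobs whose windows contain $t$ are released and unfinished at $t$, and so
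are the overdue jobs. As there are $y$ machines, the number of waiting jobs is at least
$\ell$ plus the number of overdue jobs. Integrating over all critical times gives
$\sum_j D_j\ge qy+\sum_j z_j$.
\end{proof}

We \emph{charge} a job whenever it waits in a labelled slot that lies in its own window.
Job $F_k$ is charged at rate $k$ per unit of time. For any other job, the rate is the
label of the slot. Let $\gamma_j$ be the total charge of job $j$. We bound the charges
first job by job, and then moment by moment.

\begin{lemma}\label{lem: charge}
\textup{(a)} If $j=F_k$, then $\gamma_j\le kw_k+yz_j$. Equality implies that $F_k$ waits
for exactly $w_k$ time units in labelled slots.

\textup{(b)} If $j$ is not an F-job, then $\gamma_j\le yz_j$. Equality implies that
$\gamma_j=0$ or that $j$ is an X-job that waits throughout its window.
\end{lemma}

\begin{proof}
(a) The window of $F_k$ ends at $T-w_k$, all of $[T,2T)$ is critical, and $z_j<T$ by
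Lemma~\ref{lem: overdue}. So $C_j\le T+z_j$, that is, $D_j\le w_k+z_j$. Hence
$\gamma_j\le kD_j\le kw_k+kz_j\le kw_k+yz_j$. Since $k<y$, equality forces $z_j=0$ and
$\gamma_j=kw_k$. The window of $F_k$ contains every labelled slot, so its waiting time
in these slots is $\gamma_j/k$.

(b) We may assume that $\gamma_j>0$. Then $D_j>0$, and the window of $j$ consists of
labelled slots of one block. The slot just after the window is therefore critical, so
$z_j\ge\min\{D_j,1\}$. If $D_j<1$, then $\gamma_j<yD_j\le yz_j$, because all labels are
smaller than $y$. If $D_j\ge1$, then
\[
\gamma_j\;\le\;\text{the sum of the labels in the window of $j$}\;\le\; y\;\le\; yz_j .
\]
The first inequality is tight only if $j$ waits throughout its window, and the second
only if $j$ is an X-job.
\end{proof}

Next, fix a time in a slot with label $\ell$. Of the $y+\ell$ jobs whose windows contain
this time, at least $\ell$ wait and are charged. The jobs $F_1,\dots,F_{\ell-1}$ have
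rates $1,\dots,\ell-1$, and all the others have rate at least $\ell$. So the total rate
of charge is at least $(1+\dots+(\ell-1))+\ell$, with equality only if
\begin{equation}\label{eqn: tight}
\text{the jobs being charged are $F_1,\dots,F_{\ell-1}$ and exactly one job of rate $\ell$.}
\end{equation}
Summed over all labelled slots, the terms $1+\dots+(\ell-1)$ give $H=\sum_k kh_k$, and
the terms $\ell$ give $qy$. Also, $\sum_k kw_k=H+\sum_i x_i=H+ny$. With
Lemmas~\ref{lem: charge} and~\ref{lem: overdue}, we obtain
\[
H+qy\;\le\;\sum_j\gamma_j\;\le\;H+ny+y\sum_j z_j\;\le\;H+qy .
\]
Thus equality holds in Lemma~\ref{lem: charge} for every job. Likewise,
\eqref{eqn: tight} holds throughout every labelled slot, since a failure at one time
would persist over an interval of positive length.

Call a block \emph{chosen} if its X-job is never charged. By Lemma~\ref{lem: charge}(b),
no S-job is ever charged, and in every block that is not chosen the X-job is charged
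throughout the three labelled slots. So the job of rate $\ell$ in~\eqref{eqn: tight} is
$F_\ell$ in chosen blocks and the X-job in all other blocks. It follows that, within the
labelled slots, $F_k$ waits precisely in the $h_k$ slots with a label greater than $k$
and in the slots of chosen blocks with label $k$. By Lemma~\ref{lem: charge}(a), the
number of the latter is
\[
w_k-h_k=|\{i:x_i=k\}|.
\]
This holds for every $k$, so the labels of the chosen blocks are $x_1,\dots,x_{3n}$,
counted with multiplicity. We can therefore match the indices $i$ one-to-one with the
labelled slots of the chosen blocks, so that $i$ is matched with a slot labelled $x_i$.
The three indices matched within each chosen block form a triple, and these triples
partition $\{1,\dots,3n\}$. Theorem~\ref{thm: main} follows. \qed

\medskip
Since {\ThreePartition} is strongly $\NP$-hard, we have proved the following.

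\begin{corollary}
The problem $\Prob$, with the number $m$ of machines part of the input, is strongly
$\NP$-hard. This remains true when all but at most $2m-1$ jobs have length $1$ or $3$.
\end{corollary}


\begin{thebibliography}{9}

\bibitem[Baker(1974)]{B74}
K.~R. Baker.
\emph{Introduction to Sequencing and Scheduling}. Wiley, 1974.

\bibitem[Baptiste et~al.(2007)]{BBCDKS07}
P.~Baptiste, P.~Brucker, M.~Chrobak, C.~D\"urr, S.~A. Kravchenko, and F.~Sourd.
The complexity of mean flow time scheduling problems with release times.
\emph{Journal of Scheduling}, 10:139--146, 2007.

\bibitem[Bellenguez-Morineau et~al.(2015)]{BCDP15}
O.~Bellenguez-Morineau, M.~Chrobak, C.~D\"urr, and D.~Prot.
A note on $\NP$-hardness of preemptive mean flow-time scheduling for parallel machines.
\emph{Journal of Scheduling}, 18, 2015. doi:10.1007/s10951-014-0380-2; arXiv:1404.5424.

\bibitem[Brucker and Kravchenko(2004)]{BK04}
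P.~Brucker and S.~A. Kravchenko.
Complexity of mean flow time scheduling problems with release dates.
Technical report, Universit\"at Osnabr\"uck, OSM Reihe P, Heft 251, 2004.

\bibitem[Du et~al.(1990)]{DLY90}
J.~Du, J.~Y.-T. Leung, and G.~H. Young.
Minimizing mean flow time with release time constraint.
\emph{Theoretical Computer Science}, 75:347--355, 1990.

\bibitem[Garey and Johnson(1979)]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, 1979.

\bibitem[Garg and Kumar(2007)]{GK07}
N.~Garg and A.~Kumar.
Minimizing average flow-time: upper and lower bounds.
In \emph{Proc.\ 48th IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Lenstra et~al.(1990)]{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

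\end{thebibliography}

\end{document}
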